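# THE PRICE OF SPLITTING IN INCREMENTAL SUBGRADIENT METHODS, AND WHY PROJECTIONS SQUARE IT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how much accuracy can be lost when each subgradient step for a Lipschitz convex function is replaced by a cycle of steps for its convex summands. The standard estimates lose the factor $C/L$, where $C$ is the sum of the Lipschitz constants of the summands and $L$ is the Lipschitz constant of their sum. For summands bounded below, the true loss is only the logarithm of this factor. In general, one must add a term measuring how fast the summands decrease at infinity. If there are no constraints, or if projections are applied lazily, the loss drops to its square root. The matching lower bounds hold for all stepsize and averaging rules. A single linear correction of the summands makes the loss at most logarithmic for every problem.

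**Key words.** nondifferentiable optimization, incremental subgradient methods, approximate subgradients, efficiency, lower bounds, Hilbert matrix

**AMS subject classifications.** 65K05, 90C25, 90C60

## 1. Introduction

Consider the problem

$$f_*:=\min\{f(x):x\in S\}\quad\text{with}\quad f:=\sum_{i=1}^m f_i,\tag{1.1}$$

where $S\subset\mathbb R^n$ is closed and convex, each $f_i:\mathbb R^n\to\mathbb R$ is convex, and the solution set $S_*$ is nonempty. If $f$ is $L$-Lipschitz and the starting point $x^1\in S$ is within distance $D$ of $S_*$, then $k$ steps of the ordinary subgradient projection method give the accuracy $LD/\sqrt k$.

The *incremental method* [Kib79, NeB01, Kiw04] spends the $m$ component subgradients of one ordinary step on a *cycle* of $m$ steps. With $x_1^k:=x^k$, stepsizes $\nu_k>0$, and approximate subgradients $g_i^k\in\partial_{\epsilon_i^k}f_i(x_i^k)$, it sets

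$$x_{i+1}^k:=P_S(x_i^k-\nu_kg_i^k),\quad i=1\colon m,\qquad x^{k+1}:=x_{m+1}^k.\tag{1.2}$$

We call this version *eager*, to distinguish it from the *lazy* version

$$x_{i+1}^k:=P_S\Big(x^k-\nu_k\sum_{j\le i}g_j^k\Big),\quad i=1\colon m,\qquad x^{k+1}:=x_{m+1}^k.\tag{1.3}$$

Similar ways of accumulating steps appear in [BTMN01, MKR22]. The two versions cost the same, and they coincide when $S=\mathbb R^n$.

Kiwiel [Kiw04, sect. 9.4] gives efficiency estimates of order $D\sum_iL_i/\sqrt k$ for (1.2), where $L_i$ is the Lipschitz constant of $f_i$. He observes [Kiw04, Rem. 9.14(ii)] that they can exceed the ordinary estimate by a factor of $m$ even when $\max_iL_i\le L$, and that the gap narrows when the components resemble each other. We ask how much of this loss is real. *How much worse than the ordinary method can the incremental method be, and what causes the loss?*

The answer involves the *descent rates*

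$$\alpha_i:=\inf\{|g|:f_i-\langle g,\cdot\rangle\text{ is bounded below on }\mathbb R^n\}\le L_i.$$

They vanish for components that are bounded below, such as nonnegative losses or penalties. Except in Theorem 5.2, we assume that

$$f\text{ is }L\text{-Lipschitz on }\mathbb R^n,\qquad\sum_iL_i\le C,\qquad\sum_i\alpha_i\le A,\qquad d_{S_*}(x^1)\le D,\tag{1.4}$$

where $L,D>0$ and $C\ge\max\{L,A\}$. Define the *price of splitting*

$$\Pi:=1+A/L+\ln R\quad\text{with}\quad R:=\min\{m,n,C/L\}.\tag{1.5}$$

We prove that, for $m\ge4$, $n\ge2$, exact subgradients, and the best stepsizes, the worst-case accuracy after $k$ cycles is of exact order

$$LD\min\{1,\Pi/\sqrt k\}\ \text{ for (1.2)},\qquad LD\min\{1,\sqrt{\Pi/k}\}\ \text{ for (1.3)}.\tag{1.6}$$

With $d:=\min\{m,n\}$, the factors multiplying $LD/\sqrt k$ in two main cases are as follows.

| Components | Standard estimate | Eager, sharp | Lazy or $S=\mathbb R^n$, sharp |
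|---|---|---|---|
| bounded below | $C/L$, which may equal $\sqrt d$ | $\ln d$ | $\sqrt{\ln d}$ |
| $\max_iL_i\le L$ | $m$ | $m$ | $\sqrt m$ |

Thus dissimilarity of the components costs only a logarithm. Polynomial losses come from linear parts that cancel in the sum, and eager projection squares either kind of loss.

The recent dimension-free estimates for general nonsmooth sums [KLMS22, LiZ24, LiZ25], surveyed in [Emm26, sect. 3.4], are expressed through the constants $L_i$. For an arbitrary processing order they retain the factor $C/L$. Data-dependent improvements are given in [CLD23] for unconstrained problems in which each $f_i$ depends on one linear form. The closest analogue of our logarithm occurs for linear equations, where triangular truncation yields logarithmic factors in the size or rank for the SOR and Kaczmarz methods [Osw94, OsZ15]. Two of our tools are classical in that circle of ideas: the dyadic argument of Rademacher and Menshov, and the Hilbert matrix as an extremal example [KwP70, KaS89]. What we add is their use for arbitrary convex components, a version of the dyadic argument for projected paths, and lower bounds valid for all stepsizes.

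Section 2 collects the tools. The upper bounds in (1.6) are proved in section 3, and the lower bounds in section 4. Section 5 shows how to remove the term $A/L$, the global Lipschitz assumption, and the logarithm.

We write $P_S$ for the projection on $S$, $d_{S_*}$ for the distance to $S_*$, $B_\rho$ for the closed ball of radius $\rho$ about $0$, $e_j$ for the coordinate vectors, and $t_+:=\max\{t,0\}$. The inclusion $g\in\partial_\epsilon f_i(x)$ means that $f_i\ge f_i(x)+\langle g,\cdot-x\rangle-\epsilon$ on $\mathbb R^n$. We let $\epsilon_k:=\sum_i\epsilon_i^k$.

## 2. Technical preliminaries

For a tuple $u=(u_1,\dots,u_m)$ of vectors in $\mathbb R^n$, let $u(I):=\sum_{i\in I}u_i$ and

$$\|u\|:=\max\Big\{\max_{\sigma\in\{\pm1\}^m}\Big|\sum_i\sigma_iu_i\Big|,\ \frac1R\sum_i|u_i|\Big\}.\tag{2.1}$$

This norm is invariant under sign changes, so by convexity it does not increase when some entries are replaced by zero.

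If $R=\min\{m,n\}$, the second term in (2.1) is redundant. Indeed, the first term bounds each $|u_i|$, and it also bounds $\sum_i|\langle u_i,e_j\rangle|$ for each $j$.

Let $K_i$ be the closure of the set of $g$ for which $f_i-\langle g,\cdot\rangle$ is bounded below. Then $K_i$ contains all approximate subgradients of $f_i$ at all points, $L_i=\sup_{K_i}|\cdot|$, and $\alpha_i=\min_{K_i}|\cdot|$.

**LEMMA 2.1.**

(i) *For every family $\mathcal I$ of disjoint index sets, $\sum_{I\in\mathcal I}|u(I)|^2\le\|u\|^2$.*

(ii) *If $g_i,h_i\in K_i$ for all $i$, then $|\sum_ig_i|\le L$ and $\|g-h\|\le2L$.*

*Proof.* (i) Average the inequality $|\sum_I\pm u(I)|^2\le\|u\|^2$ over all signs.

(ii) If each $f_i-\langle g_i,\cdot\rangle$ is bounded below, then so is $f-\langle\sum_ig_i,\cdot\rangle$, which forces $|\sum_ig_i|\le L$. Passing to limits gives $\sum_iK_i\subset B_L$. Each sum $\sum_i\sigma_i(g_i-h_i)$ is a difference of two points of $\sum_iK_i$, so its norm is at most $2L$. The second term of (2.1) matters only if $R=C/L$, and then $\sum_i|g_i-h_i|\le2C=2LR$. ∎

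The next lemma is the key to our upper bounds. It does not involve the objective.

**LEMMA 2.2.** *Let $L>0$, $A\ge0$, $R\ge1$, and $\Pi:=1+A/L+\ln R$. Let the tuples $g,a$ satisfy $\|g-a\|\le2L$ and $\sum_i|a_i|\le A$, and let $x_1\in S$, $\nu>0$. Then the following hold for every tuple $u$.*

(i) *If $x_{i+1}=P_S(x_1-\nu\sum_{j\le i}g_j)$ for all $i$, then*

$$\sum_{i=1}^m\langle u_i,x_1-x_i\rangle\le6\nu L\Pi\|u\|.$$

(ii) *If $x_{i+1}=P_S(x_i-\nu g_i)$ for all $i$, then*

$$\sum_{i=1}^m\langle u_i,x_1-x_i\rangle\le40\nu L\Pi^2\|u\|\quad\text{and}\quad\max_{i\le m}|x_i-x_1|\le18\nu L\Pi.$$

*Proof.* After rescaling $S$ and the points $x_i$, we may take $\nu=1$. Put $v:=g-a$, $M:=2L$, and

$$p:=\lceil\log_2(2R^2)\rceil\in[1,\,2+3\ln R].$$

Give step $j$ the weight $w_j:=\frac12\big(|v_j|/(RM)+|a_j|/A\big)$, with $0/0:=0$. Then $\sum_jw_j\le1$.

For $l=0\colon p$, divide $[0,1]$ into $2^l$ equal half-open cells, closing the last one. Let $\mathcal P_l$ be the partition of $\{1,\dots,m\}$ that groups the indices $i$ according to the cell containing $\sum_{j<i}w_j$. Its blocks are intervals, and $\mathcal P_0$ has one block. A block $I\in\mathcal P_l$ either belongs to $\mathcal P_{l+1}$ or splits there into an earlier block $I^-$ and a later block $I^+$.

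Write $x_I:=x_{\min I}$ and $I^\circ:=I\setminus\{\max I\}$. For $I\in\mathcal P_l$, the weight of $I^\circ$ is at most $2^{-l}$, so

$$\sum_{j\in I^\circ}|v_j|\le2^{1-l}RM,\qquad\alpha_I:=\sum_{j\in I^\circ}|a_j|\le2^{1-l}A.\tag{2.2}$$

Hence $A_l:=(\sum_{I\in\mathcal P_l}\alpha_I^2)^{1/2}\le\min\{1,2^{(1-l)/2}\}A$, and $\sum_lA_l\le5A$. We have to estimate $E_0$, where

$$E_l:=\max_{\|u\|\le1}\sum_{I\in\mathcal P_l}\sum_{i\in I}\langle u_i,x_I-x_i\rangle.$$

Both recursions satisfy $|x_{j+1}-x_j|\le|g_j|$. Therefore (2.2) and $\sum_i|u_i|\le R\|u\|$ yield

$$E_p\le2^{1-p}R(RM+A)\le M+A.\tag{2.3}$$

The sums defining $E_l$ and $E_{l+1}$ differ by $\sum\langle u(I^+),x_I-x_{I^+}\rangle$, taken over the blocks that split. By the Cauchy–Schwarz inequality and Lemma 2.1(i),

$$E_l\le E_{l+1}+\Big(\sum|x_I-x_{I^+}|^2\Big)^{1/2}.\tag{2.4}$$

(i) Since $P_S$ is nonexpansive and $I^-\subset I^\circ$, we have $|x_I-x_{I^+}|\le|v(I^-)|+\alpha_I$. By Lemma 2.1(i), the last term of (2.4) is at most $M+A_l$. Thus $E_0\le(p+1)M+6A\le6L\Pi$.

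(ii) Here a displacement is no longer bounded by the norm of the sum of the steps. We bound the displacements through $E_l$ itself. For $l<p$, let

$$V_l:=\Big(\sum_{I\in\mathcal P_l}\max_{i\in I}|x_i-x_I|^2\Big)^{1/2},$$

so that $E_l\le E_{l+1}+V_l$ by (2.4). In each block $I$, choose a maximizing index $i$ and let $J_I:=\{j\in I:j<i\}\subset I^\circ$. As $x_I\in S$, nonexpansiveness gives

$$|x_i-x_I|^2\le\sum_{j\in J_I}\big[2\langle v_j,x_I-x_j\rangle+2\langle a_j,x_I-x_j\rangle+|g_j|^2\big].$$

Now sum over $I$. The first terms contribute at most $2ME_l$, because the restriction of $v$ to $\bigcup_IJ_I$ has norm at most $M$. The second terms contribute at most $2A_lV_l$. The third contribute at most $b_l^2$, where $b_l:=M+A_l$, by Minkowski's inequality and Lemma 2.1(i). Consequently,

$$V_l^2\le2ME_{l+1}+2b_lV_l+b_l^2.$$

With $E:=\max_{l\le p}E_l$, solving this inequality gives

$$V_l\le\sqrt{2ME}+\tfrac52(M+A_l).\tag{2.5}$$

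By (2.3) and (2.5),

$$E\le E_p+\sum_{l<p}V_l\le M+A+p\sqrt{2ME}+\tfrac52(pM+5A).$$

Since $p\sqrt{2ME}\le\frac12E+p^2M$, we obtain

$$E\le(2p^2+5p+2)M+27A\le40L(1+\ln R)^2+27A\le40L\Pi^2.$$

Finally, (2.5) yields $V_0\le(\sqrt{160}+5)L\Pi\le18L\Pi$. ∎

Our lower bounds use the following vectors in $\mathbb R^N$ and numbers, for $N\ge1$ and $t=0\colon N$:

$$\xi_t:=\frac1{\sqrt N}\sum_{j=1}^te_j,\qquad q_t:=\frac1{\sqrt N}\sum_{j=1}^N\frac{e_j}{t-j+\frac12},\qquad H_t:=\sum_{j=1}^t\frac1{j-\frac12}.\tag{2.6}$$

In particular, $\xi_0=0$, $H_0=0$, and $H_t\ge2$ for $t\ge1$.

**LEMMA 2.3.**

(i) $\langle q_t,\xi_t-\xi_s\rangle=H_{|t-s|}/N$ *for $s,t=0\colon N$.*

(ii) $|\sum_t\tau_tq_t|^2\le(\pi^2/N)\sum_t\tau_t^2$ *for all real $\tau_t$.*

(iii) $H_t\ge tH_N/N$ *for $t=0\colon N$, and $H_N\ge\ln(N+3)$.*

*Proof.* Part (i) follows by substitution. Part (ii) is Hilbert's inequality. It follows from Bessel's inequality, since the orthonormal systems $\{\exp(\mathrm i(t+\frac12)\phi)\}_t$ and $\{\exp(\mathrm ij\phi)\}_j$ in $L^2([0,2\pi],d\phi/2\pi)$ have mutual inner products $\mathrm i/[\pi(t-j+\frac12)]$. For (iii), the increments of $H_t$ decrease, and $H_N\ge\max\{2,\ln(2N+1)\}$. ∎

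## 3. Efficiency estimates

Define the *effective Lipschitz constant*

$$G:=15L\Pi\ \text{ for (1.2)},\qquad G:=5L\sqrt\Pi\ \text{ for (1.3)}.\tag{3.1}$$

A whole cycle satisfies the estimate of one ordinary step with a subgradient of norm $G$.

**LEMMA 3.1.** *For both methods, all $x\in S$, and all $k\ge1$,*

$$|x^{k+1}-x|^2-|x^k-x|^2\le-2\nu_k\big[f(x^k)-f(x)-\epsilon_k-\tfrac12G^2\nu_k\big].\tag{3.2}$$

*Proof.* Drop the index $k$ within the cycle. Choose $h_i\in\partial f_i(x_1)$ and $a_i\in K_i$ with $|a_i|=\alpha_i$. By Lemma 2.1(ii),

$$\max\{\|g-a\|,\|h-a\|,\|h-g\|\}\le2L,\qquad\Big|\sum_ig_i\Big|\le L,\qquad\sum_i|a_i|\le A.\tag{3.3}$$

The subgradient inequalities for $g_i$ and $h_i$ give

$$\sum_i\langle g_i,x_i-x\rangle\ge f(x_1)-f(x)-\epsilon_k-\sum_i\langle h_i,x_1-x_i\rangle.\tag{3.4}$$

For the eager method, nonexpansiveness yields

$$|x_{m+1}-x|^2-|x_1-x|^2\le-2\nu\sum_i\langle g_i,x_i-x\rangle+\nu^2\sum_i|g_i|^2.\tag{3.5}$$

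Here $\sum_i|g_i|^2\le(2L+A)^2\le4L^2\Pi^2$. Writing $h=(h-a)+a$ and using both bounds of Lemma 2.2(ii), we get

$$\sum_i\langle h_i,x_1-x_i\rangle\le80\nu L^2\Pi^2+18\nu AL\Pi\le98\nu L^2\Pi^2.$$

Since $4+2\cdot98\le15^2$, (3.2) follows.

For the lazy method, the left side of (3.5) is at most $-2\nu\sum_i\langle g_i,x_1-x\rangle+\nu^2L^2$. By (3.4),

$$\sum_i\langle g_i,x_1-x\rangle\ge f(x_1)-f(x)-\epsilon_k-\sum_i\langle h_i-g_i,x_1-x_i\rangle.$$

Lemma 2.2(i) bounds the last sum by $12\nu L^2\Pi$, and $1+24\Pi\le25\Pi$. ∎

Let $\bar x^k$, $\bar f_k$, and $\bar\epsilon_k$ be the averages of $x^j$, $f(x^j)$, and $\epsilon_j$, $j=1\colon k$, with weights proportional to $\nu_j$.

**THEOREM 3.2.** *Under (1.4), both methods satisfy*

$$\max\Big\{f(\bar x^k),\ \min_{j\le k}f(x^j)\Big\}\le\bar f_k\le f_*+\frac{D^2+G^2\sum_{j\le k}\nu_j^2}{2\sum_{j\le k}\nu_j}+\bar\epsilon_k.\tag{3.6}$$

*In particular, the following hold.*

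(i) *If $\nu_j=D/(G\sqrt k)$ for $j\le k$, then $\bar f_k-f_*\le GD/\sqrt k+\bar\epsilon_k$.*

(ii) *If $\nu_j\equiv\nu$ and $\epsilon_j\le\epsilon$, then $\limsup_k\bar f_k\le f_*+\frac12G^2\nu+\epsilon$.*

*Proof.* Sum (3.2) with $x:=P_{S_*}x^1$ and use the convexity of $f$. ∎

As $f(x^1)-f_*\le LD$, part (i) proves the upper bounds in (1.6).

*Remark* 3.3.

(i) The processing order may change arbitrarily between cycles, because Lemma 3.1 concerns a single cycle.

(ii) For the eager method, [Kiw04, Lem. 9.1] gives (3.2) with $C$ in place of $G$; see [NeB01] for exact subgradients. Of course, the smaller constant may be used. Since $L\Pi\le A+C\le2C$, our constant is never of larger order.

(iii) Let $f_i(x)=|\langle b_i,x\rangle-\beta_i|$, where $|b_i|=1$ and $\sum_ib_ib_i^T=(m/n)I$. We may take $A=0$, $C=m$, and $L=m/\sqrt n$. The number of cycles needed to guarantee a given accuracy is then smaller than in [Kiw04] by a factor of order $n/\ln^2n$ for (1.2) and $n/\ln n$ for (1.3).

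## 4. Lower bounds

In this section subgradients are exact. We fix $m\ge4$, $n\ge2$, $k\ge1$, and parameters $L,D>0$, $A\ge0$, $C\ge\max\{L,A\}$. Let

$$X_k:=\operatorname{conv}\{x_i^j:j=1\colon k,\ i=1\colon m+1\}.$$

This set contains all record points and averages available after $k$ cycles.

In the proofs we rescale so that $L=D=1$. Smaller examples are padded with zero components and unused coordinates. Points are written as $x=(z,y)$, where $z=z(x)$ is the first coordinate. For

$$N:=\min\{m-3,\ n-1,\ \lfloor C\rfloor\}\ge1,\tag{4.1}$$

we have $R\le N+3$. Hence Lemma 2.3(iii) gives $\Pi\le2H_N+A$, and so

$$\max\{H_N,A\}\ge\Pi/3.\tag{4.2}$$

It therefore suffices to give, for each method, one example producing $H_N$ and one producing $A$.

### 4.1. The eager method

On a narrow simplex, the projections can cancel almost all the progress of a cycle.

**LEMMA 4.1.** *For any $N\ge1$ and $0<r\le k^{-1/2}$, let*

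$$v_t:=(1,r\xi_t),\qquad S:=\operatorname{conv}\{0,v_0,\dots,v_N\},\qquad x^1:=v_0.$$

*Suppose there are indices $t(1)\le\dots\le t(m)$ such that $K_i$ is orthogonal to $v_{t(i)}$ for each $i$. Then the eager method has $z\ge1/3$ on $X_k$, even if every inner step uses its own stepsize.*

*Proof.* Since $\langle v_s,v_t\rangle=1+r^2\min\{s,t\}/N$, every $x\in S$ satisfies

$$z(x)=\langle x,v_0\rangle\le\langle x,v_1\rangle\le\dots\le\langle x,v_N\rangle\le(1+r^2)z(x).\tag{4.3}$$

Consider a step $x^+=P_S(x-\nu g)$ with $g$ orthogonal to $v_t$. If $z(x^+)=1$, then $\langle x^+,v_t\rangle\ge1$ by (4.3). Otherwise $x^++\eta v_t\in S$ for small $\eta>0$, and the optimality condition for the projection gives $\langle x^+-x+\nu g,v_t\rangle\ge0$. In either case,

$$\langle x^+,v_t\rangle\ge\min\{1,\langle x,v_t\rangle\}.$$

Together with (4.3) and $z(x^j)\le1$, this shows by induction on $i$ that $\langle x_{i+1}^j,v_{t(i)}\rangle\ge z(x^j)$. By (4.3) again, $z(x_{i+1}^j)\ge z(x^j)/(1+r^2)$. Thus $z\ge(1+1/k)^{-k}>1/3$ throughout the first $k$ cycles. ∎

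**THEOREM 4.2.** *There is a problem satisfying (1.4), with polyhedral $f_i$ and a simplex $S$, on which every run of the eager method satisfies*

$$\min_{X_k}f-f_*\ge\tfrac1{300}LD\min\{1,\Pi/\sqrt k\}.$$

*Proof.* First suppose that $A\le H_N$, with $N$ as in (4.1). Use the simplex of Lemma 4.1 with $r:=\min\{1/H_N,k^{-1/2}\}$, and let

$$f_{t+1}:=|\ell_t|,\qquad\ell_t(z,y):=\langle q_t,rz\xi_t-y\rangle,\qquad t=0\colon N.$$

By Lemma 2.3(i), $\ell_t(v_s)=rH_{|t-s|}/N$. In particular $\ell_t(v_t)=0$, so Lemma 4.1 applies.

All descent rates vanish. The gradients are $\nabla\ell_t=(rH_t/N,-q_t)$, and $\sum_trH_t/N\le1$. By Lemma 2.3(ii), $f$ has Lipschitz constant at most $1+\pi\sqrt2\le8$, and

$$\sum_iL_i\le1+\pi(N+1)/\sqrt N\le8N.$$

Hence the components $f_i/8$ satisfy (1.4), with the solution $0$ and the optimal value $0$.

By Lemma 2.3(iii), for each $s$,

$$\sum_t\ell_t(v_s)\ge\frac{rH_N}{N^2}\sum_t|t-s|\ge\frac{rH_N}4.$$

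Linearity gives $f\ge\sum_t\ell_t\ge rH_Nz/4$ on $S$. Therefore $f/8\ge\frac1{96}\min\{1,H_N/\sqrt k\}$ on $X_k$.

Next suppose that $A>H_N$. Use the simplex of Lemma 4.1 with $N$ replaced by $1$ and $r:=\min\{1/A,k^{-1/2}\}$. With $\mu:=\lfloor m/2\rfloor$ and $\lambda:=A/(2m)$, let

$$f_i:=\lambda y\quad(i\le\mu),\qquad f_i:=\lambda(rz-y)\quad(\mu<i\le2\mu).\tag{4.4}$$

The two groups vanish at $v_0$ and $v_1$, respectively, so Lemma 4.1 applies. Further, $\alpha_i=L_i\le A/m$ and $f=\mu\lambda rz$, where $A/6\le\mu\lambda\le A/4$. Thus (1.4) holds, $f_*=0$, and $f\ge\frac1{18}\min\{1,A/\sqrt k\}$ on $X_k$.

In both cases the conclusion follows from (4.2). ∎

*Remark* 4.3.

(i) The factor $m$ in [Kiw04, Rem. 9.14(ii)] is attained in the setting of that remark. Take (4.4) with $A=m$ and $k\ge m^2$. Append a variable $s\in[0,1]$ starting at $0$, and add $s/m$ to every component. The iterates are unaffected, $\operatorname{diam}S\le2$, all $L_i\le1$, and the Lipschitz constant of $f$ on $S$ lies in $[1,2]$.

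(ii) Lemma 4.1 allows any $g_i^j\in K_i$ and any inner stepsizes. So Theorem 4.2 also covers incremental proximal steps over $S$, and the scalings of [Kiw04, sect. 7] applied to each component separately.

### 4.2. The unconstrained case

We now let the linear parts of the components drive the iterate around a closed loop. For large stepsizes, the loop avoids the regions in which the subgradients reveal the direction of descent.

**LEMMA 4.4.** *Let $a_i,b_i\in\mathbb R^N$, $\eta_i:=-\sum_{j<i}a_j$, and $c_i:=-\langle b_i,\eta_i\rangle$. Suppose that*

$$\sum_ia_i=\sum_ib_i=0,\qquad c_i\ge|b_i|^2\ \text{ for all }i,\qquad\Lambda:=\sum_ic_i>0.$$

*For $0<\theta\le\frac12\sqrt{\Lambda/k}$, let $S:=\mathbb R^{1+N}$, $x^1:=(1,0)$, and*

$$f_i(z,y):=\langle a_i,y\rangle+\big(\langle b_i,y\rangle+\theta c_iz/\Lambda\big)_+.\tag{4.5}$$

*Then $f_*=f(0)=0$, and every run has $f\ge\theta/2$ on $X_k$. If $\langle a_i,\eta_i\rangle\ge0$ for all $i$, the same holds when the first term of (4.5) is replaced by $\max\{\langle a_i,y\rangle,-|a_i|\}$.*

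*Proof.* In both versions $f\ge\theta z_+$ and $f(0)=0$. It suffices to show that $z\ge1/2$ on $X_k$.

For (4.5), step $i$ of a cycle with stepsize $\nu$ uses a subgradient

$$(0,a_i)+\tau(\theta c_i/\Lambda,\,b_i),\qquad\tau\in[0,1],$$

where $\tau>0$ requires $\langle b_i,y\rangle+\theta c_iz/\Lambda\ge0$. In particular $z$ never increases, so $z\le1$.

Consider the deviation $w:=y-\nu\eta_i$ from the loop. Since $\eta_1=\eta_{m+1}=0$, it starts at $0$ and is unaffected by changes of stepsize between cycles. Each step replaces it by $w^+=w-\nu\tau b_i$.

Put $\bar\nu:=\theta/\Lambda$. If $\tau>0$, then $\langle b_i,w\rangle\ge(\nu-\bar\nu)c_i$. Using $|b_i|^2\le c_i$, we obtain for every step

$$|w^+|^2-|w|^2\le\tau c_i(2\nu\bar\nu-\nu^2).\tag{4.6}$$

Since $2\nu\bar\nu-\nu^2\le2\bar\nu(2\bar\nu-\nu)$, summing (4.6) over all steps of the first $k$ cycles gives

$$\sum\tau c_i\nu\le2\bar\nu\sum\tau c_i\le2\bar\nu k\Lambda=2k\theta.$$

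The total decrease of $z$ is therefore at most $2k\theta^2/\Lambda\le1/2$.

For the second version, note that $2\nu\bar\nu-\nu^2\le\bar\nu^2$. As long as the truncations have been inactive, (4.6) gives $|w|^2\le k\Lambda\bar\nu^2\le1/4$. At the next step, $\langle a_i,y\rangle\ge\langle a_i,w\rangle\ge-|a_i|/2$, so the truncation is again inactive, unless $a_i=0$, when it has no effect. By induction, the preceding argument applies unchanged. ∎

**THEOREM 4.5.** *There is a problem satisfying (1.4), with polyhedral $f_i$ and $S=\mathbb R^n$, on which every run of either method satisfies*

$$\min_{X_k}f-f_*\ge\tfrac1{300}LD\min\{1,\sqrt{\Pi/k}\}.$$

*Proof.* First suppose that $A\le H_N$, with $N$ as in (4.1). Let $b:=\frac15\sum_{t=1}^Nq_t$, so that $|b|\le\pi/5$. Define

$$a_i:=-e_i/\sqrt N\ \ (i\le N),\qquad a_{N+1}:=\xi_N,\qquad a_{N+2}:=b,\qquad a_{N+3}:=-b,$$

$$b_{t+1}:=-q_t/5\ \ (t=1\colon N),\qquad b_{N+3}:=b,$$

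and let the remaining vectors be zero. Both families sum to zero. We have $\eta_i=\xi_{i-1}$ for $i\le N+1$, $\eta_{N+2}=0$, and $\eta_{N+3}=-b$. Hence $\langle a_i,\eta_i\rangle\ge0$ for all $i$, and $c_{N+3}=|b|^2$. By Lemma 2.3,

$$c_{t+1}=\frac{H_t}{5N}\ge\frac{\pi^2}{25N}\ge|b_{t+1}|^2\quad(t=1\colon N),\qquad\Lambda\ge\frac{H_N}{10}.$$

Apply the truncated version of Lemma 4.4 with $\theta:=\min\{1,\frac12\sqrt{\Lambda/k}\}$. Its components are bounded below. In any subgradient of $f$, the vectors $a_1,\dots,a_N$ together contribute at most $1$ to the norm, and $b_2,\dots,b_{N+1}$ at most $\pi/5$. The remaining terms contribute at most $1+3|b|+\theta$. Thus $f$ has Lipschitz constant at most $3+4\pi/5\le8$. Summing the individual norms gives $\sum_iL_i\le(3+4\pi/5)\sqrt N\le8N$.

Hence the components $f_i/8$ satisfy (1.4). Dividing by $8$ only rescales the stepsizes, so on $X_k$ we have

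$$f/8\ge\tfrac1{16}\min\{1,\sqrt{H_N/(40k)}\}.$$

Next suppose that $A>H_N$, so that $A>2$. Let $y$ be scalar, $\mu:=\lfloor m/4\rfloor\ge m/7$, and $\lambda:=A/(2m)$. Take $a_i:=\lambda$ for $i\le\mu$ and for $3\mu<i\le4\mu$, and $a_i:=-\lambda$ for $\mu<i\le3\mu$. Take $b_{\mu+1}:=1/7$ and $b_{3\mu+1}:=-1/7$, with all other entries zero. Then

$$c_{\mu+1}=c_{3\mu+1}=\mu\lambda/7\ge A/98\ge1/49,\qquad\Lambda\ge A/49.$$

Use (4.5) with $\theta:=\frac12\min\{1,\sqrt{\Lambda/k}\}$. The Lipschitz constant of $f$ is at most $2/7+1/2\le1$, and $\sum_i\alpha_i\le\sum_iL_i\le A/2+1\le A$. So (1.4) holds, and $f\ge\frac1{28}\min\{1,\sqrt{A/k}\}$ on $X_k$.

In both cases the conclusion follows from (4.2). ∎

*Remark* 4.6.

(i) For $A=m$, the last example has $\max_iL_i\le1$. This completes the proof of (1.6) and of the table in section 1.

(ii) The examples depend on $k$ and on the prescribed order of the components, but not on the stepsizes or the choice of subgradients. They therefore apply to stepsize rules that know the whole problem.

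## 5. Reducing the price

### 5.1. Centering the components

Pick $s_i\in\partial f_i(x^1)$, let $\bar s:=\frac1m\sum_is_i$, and define the *centered components*

$$\tilde f_i:=f_i-\langle s_i-\bar s,\cdot\rangle,\qquad i=1\colon m.\tag{5.1}$$

Their sum is still $f$. This is the correction used for variance reduction in [JoZ13], except that here it is never updated.

**COROLLARY 5.1.** *For the components (5.1), Lemma 3.1 and Theorem 3.2 hold with $\Pi$ replaced by $2+\ln(3R)$.*

*Proof.* Since $\bar s\in\partial\tilde f_i(x^1)$, the new descent rates sum to at most $m|\bar s|\le L$. The new Lipschitz constants sum to at most $2C+L\le3C$. ∎

Centering also lets us treat objectives that are not globally Lipschitz.

**THEOREM 5.2.** *Instead of (1.4), assume that $\operatorname{diam}S\le D$ and that $f$ is $L_0$-Lipschitz on $S+B_D$, where $L_0,D>0$. Define $G$ by (3.1) with*

$$L:=17L_0,\qquad\Pi:=2+\ln\min\{m,n\}.$$

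*If either method is applied to (5.1) with exact subgradients, then (3.2) holds whenever $\nu_kG^2\le2LD$. Moreover, for every $k$, the stepsizes $\nu_j\equiv D/(G\sqrt k)$ give $\bar f_k-f_*\le GD/\sqrt k$.*

*Proof.* Take $R:=\min\{m,n\}$, $A:=L$, and $a_i:=\bar s$, so that $\sum_i|a_i|\le L_0$. The proof of Lemma 3.1 uses (1.4) only through (3.3). Thus it suffices to verify (3.3), where $g_i,h_i$ are now subgradients of $\tilde f_i$.

The functions $\phi_i:=f_i-f_i(x^1)-\langle s_i,\cdot-x^1\rangle$ are nonnegative, and their sum is at most $4L_0D$ on $S+B_D$. Let $y_i\in S$ and $u_i\in\partial\phi_i(y_i)$. Sum the subgradient inequalities over $i\in I$ at a point $x^k+De$, and maximize over unit vectors $e$. This gives

$$D|u(I)|\le4L_0D+\sum_{i\in I}\langle u_i,y_i-x^k\rangle.$$

Let $u^{(j)}:=(u_1,\dots,u_j,0,\dots,0)$. Applying the last inequality to the two index sets determined by a choice of signs, we get

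$$D\|u^{(j)}\|\le8L_0D+\sum_{i\le j}\langle u_i,y_i-x^k\rangle.\tag{5.2}$$

The choice $y_i=x^k$ shows that $\|h-a\|\le8L_0$.

Now let $y_i=x_i^k$ and $u=g-a$. Suppose that $\|u^{(j-1)}\|\le16L_0$, as is true for $j=1$. The tuple $a+u^{(j-1)}$ generates the same points $x_1^k,\dots,x_j^k$ as $g$ does. Apply Lemma 2.2 to it, with the test tuple $-u^{(j)}$. For either method, the last sum in (5.2) is at most

$$\frac{\nu_kG^2}{4L}\|u^{(j)}\|\le\frac D2\|u^{(j)}\|.$$

Hence $\|u^{(j)}\|\le16L_0$. By induction $\|g-a\|\le16L_0$, so $\|h-g\|\le24L_0$ and $|\sum_ig_i|\le17L_0$. This proves (3.3).

For the last assertion, sum (3.2) if $GD/\sqrt k\le2LD$. Otherwise the assertion follows from $f-f_*\le L_0D$ on $S$. ∎

### 5.2. Reshuffling

Randomizing the order removes the logarithm, as it does for SOR [OsZ17].

**PROPOSITION 5.3.** *Assume (1.4). Suppose the eager method uses predetermined stepsizes, a fixed selection of exact subgradients, and an independent, uniformly random order in each cycle. Then (3.6) holds in expectation with $G:=12L+5(\sum_i\alpha_i^2)^{1/2}$.*

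*Proof.* Lemma 2.1, applied to points of largest and smallest norm in the sets $K_i$, gives

$$\omega:=\Big(\sum_iL_i^2\Big)^{1/2}\le2L+\Big(\sum_i\alpha_i^2\Big)^{1/2}.$$

Condition on the start $x_1$ of a cycle. Fix $h_i\in\partial f_i(x_1)$, let $\rho$ be the random order, and put $Q:=\max_{i\le m}(\mathbb E|x_i-x_1|^2)^{1/2}$.

Given $\rho(1),\dots,\rho(i-1)$, the point $x_i$ is fixed, and the conditional mean of $h_{\rho(i)}$ is the average of the $m-i+1$ unused vectors. These form a sample without replacement, so their average has root mean square norm at most $L/m+\omega/\sqrt{m(m-i+1)}$. With $\beta:=L+2\omega$, the Cauchy–Schwarz inequality yields

$$\mathbb E\sum_{i\le j}\langle h_{\rho(i)},x_1-x_i\rangle\le\beta Q\quad\text{for all }j\le m.\tag{5.3}$$

By nonexpansiveness and the monotonicity of subdifferentials,

$$|x_{j+1}-x_1|^2\le2\nu\sum_{i\le j}\langle h_{\rho(i)},x_1-x_i\rangle+\nu^2\omega^2.$$

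Hence $Q^2\le2\nu\beta Q+\nu^2\omega^2$, and so $Q\le\nu(2\beta+\omega)$. Now (3.4), (3.5), and (5.3) give (3.2) in conditional expectation, with the constant $2\beta+\omega=2L+5\omega\le G$. Summing over the cycles completes the proof. ∎

*Remark* 5.4. For components bounded below, reshuffling thus achieves the ordinary estimate up to an absolute constant. By Theorems 4.2 and 4.5, no stepsize rule achieves this for a prescribed order. We have not determined whether a single well-chosen order, depending on the problem and the starting point, would suffice.
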